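# A Geometric Criterion for Halpern's Iteration without Powers for Uniformly Asymptotically Regular Asymptotically Demicontractive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative methods for an asymptotically demicontractive operator $T$ usually evaluate $T^n$ at step $n$. We determine when Halpern's iteration can do without these powers for the operators considered by Xu and Lan: uniformly Lipschitzian, asymptotically demicontractive, uniformly asymptotically regular operators on a Hilbert space with $I-T$ demiclosed at zero. Fix nonincreasing weights that tend to zero and have a divergent sum. All bounded Halpern sequences of all such operators with fixed point set $F$ converge weakly to the point of $F$ nearest to the anchor if and only if $F$ is an affine subspace, a half-space or a slab. For every other $F$, the iteration can converge to a wrong fixed point, even for an asymptotically nonexpansive operator whose powers are all $(1+\varepsilon)$-Lipschitzian. If the unit normal of $F$ is $\nu$-Hölder continuous, the regularity rate $o(n^{-2-1/\nu})$ makes bounded sequences converge strongly to the nearest point. This exponent cannot be lowered for that class of sets.

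**Keywords:** Halpern iteration; asymptotically demicontractive operator; uniform asymptotic regularity; nearest fixed point; counterexample

**MSC:** 47H09; 47H10; 47J25; 41A25

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $F\subset\mathcal H$ is nonempty, closed and convex. We write $P_F$ for the metric projection and $d_F(x)=\|x-P_Fx\|$. Given $T:\mathcal H\to\mathcal H$ with $Fix(T)=F$ and an anchor $u\in\mathcal H$, the problem is to compute $P_Fu$ from evaluations of $T$. For $u=0$, this is the minimum-norm solution of $x=Tx$.

For nonexpansive $T$, Halpern [1] introduced the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1}$$

By Wittmann's theorem [2], it converges strongly to $P_Fu$ whenever $\alpha_n$ decreases to zero and $\sum\alpha_n=\infty$. Saejung [3] showed that monotonicity of the weights is unnecessary for strongly nonexpansive operators. For asymptotically nonexpansive operators, Chidume, Li and Udomene [4] obtained convergence under asymptotic regularity assumptions, with $T^n$ in place of $T$.

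More recently, Xu and Lan [5] studied the implicit scheme

$$\begin{cases}y_n=\eta_nx_n+(1-\eta_n)x_{n+1},\\ x_{n+1}=(1-\alpha_n-\beta_n-\gamma_n)Sx_n+\beta_nx_n+\gamma_n[\delta_ny_n+(1-\delta_n)T^ny_n]\end{cases}\tag{2}$$

and its multistep version. Here $S$ is a contraction, and $T$ is uniformly Lipschitzian, asymptotically demicontractive and uniformly asymptotically regular (UAR), with $I-T$ demiclosed at zero. Their limit is the minimum-norm common fixed point. In their application ([5], Algorithm 5 and Theorem 3), the powers are dropped, and convergence is inferred by checking these four properties of $T$.

**Remark 1.** *The contraction in (2) leaves at most one common fixed point, so selection of the nearest solution becomes visible only when $S$ is removed. The application in [5] keeps the contraction and uses nonexpansive operators. Our counterexamples do not apply to it.*

Step $n$ of (2) costs at least $n$ evaluations of $T$. Since UAR makes consecutive powers nearly equal, one may hope to avoid this cost. Without $S$, powers or relaxation, the explicit form of (2) is (1) with $u=0$.

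**Question 1.** *Do the four properties of $T$ ensure that (1) finds the nearest fixed point? If not, which fixed point sets and which rates of regularity do?*

Theorem 1 answers the question about sets, for weak convergence of bounded sequences and nonincreasing weights: only affine subspaces, half-spaces and slabs work. Theorem 2 identifies $2+1/\nu$ as the critical regularity exponent for the class of sets with a $\nu$-Hölder unit normal.

We know of no earlier criterion of either kind. Diakonikolas [6] and Bravo, Cominetti and Lee [7] study Halpern-type iterations for Lipschitz maps that may be expansive, but their concern is the residual. He, Xu, Dong and Mei [8] exhibit a limit different from $P_Fu$ for adaptive weights with a finite sum. Our examples use prescribed weights with a divergent sum, such as $1/(n+1)$. They rely on the nearly isometric logarithmic spiral familiar from the work of John [9].

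Section 2 collects the tools, Section 3 proves the theorems, Section 4 treats balls and the implicit rule, and Section 5 states what remains open.

## 2. Preliminary

For $x=\alpha u+(1-\alpha)y$ with $\alpha\in[0,1]$, we use the standard inequality

$$\|x-q\|^2\le(1-\alpha)\|y-q\|^2+2\alpha\langle u-q,x-q\rangle.\tag{3}$$

**Definition 1.** *Let $\mathcal A(F)$ be the class of operators $T:\mathcal H\to\mathcal H$ with $Fix(T)=F$ such that:*

(i) *$T$ is uniformly $L$-Lipschitzian for some $L\ge1$, that is, $\operatorname{Lip}(T^n)\le L$ for all $n$;*

(ii) *$T$ is asymptotically demicontractive, that is, for some $k_n\to1$ and $\kappa\in[0,1)$,*
$$\|T^nx-q\|^2\le k_n^2\|x-q\|^2+\kappa\|x-T^nx\|^2,\quad\forall x\in\mathcal H,\ q\in F,\ n\ge1;$$

(iii) *$T$ is UAR, that is, $\sup_{x\in B}\|T^{n+1}x-T^nx\|\to0$ for every bounded set $B$;*

(iv) *$I-T$ is demiclosed at zero, that is, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F$.*

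An operator is *asymptotically nonexpansive* if it is Lipschitz and $\limsup\operatorname{Lip}(T^n)\le1$. This implies (i), and (ii) with $\kappa=0$.

**Definition 2.** *A vector $v$ is normal to $F$ at $p\in F$ if $\langle v,q-p\rangle\le0$ for all $q\in F$. The set $F$ is*

(i) *flat if it is an affine subspace or has the form $\{x:\langle x,e\rangle\in\Lambda\}$, where $\|e\|=1$ and $\Lambda$ is a closed interval, possibly unbounded;*

(ii) *$\nu$-smooth, where $0<\nu\le1$, if there is $M$ such that $\|\mathbf n-\mathbf n'\|\le M\|p-p'\|^\nu$ whenever $\mathbf n,\mathbf n'$ are unit normals at $p,p'$.*

**Lemma 1** (cf. [10]). *If $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\Psi_{n+1}\le(1-\alpha_n)\Psi_n+\alpha_nb_n$ for large $n$, then $\limsup\Psi_n\le\limsup b_n$.*

**Lemma 2** ([11], Theorems 3.1 and 3.2). *Let $\Phi:\mathcal H\to[0,\infty)$ be convex and continuous, with zero set $F$. For each initial point $x$, the inclusion $\dot z\in-\partial\Phi(z)$ has a unique Lipschitz solution $z(t)=U_tx$. The maps $U_t$ form a semigroup of nonexpansive operators fixing $F$. Moreover, $\Phi(U_tx)$ is nonincreasing and $\|\dot z(t)\|\le d_F(x)/t$ almost everywhere.*

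The subgradient inequality and integration then give

$$\frac{d}{dt}\,d_F(U_tx)^2\le-2\Phi(U_tx),\qquad \Phi(U_tx)\le\frac{d_F(x)^2}{2t}.\tag{4}$$

**Lemma 3.** *If $F$ is not flat, there are $p\in F$, orthonormal vectors $e,w$ and $M>0$ such that $P_F(p+e+w)\ne p$ and*
$$\langle q-p,e+\phi w\rangle\le M\phi\quad\text{for all }q\in F\text{ and all small }\phi\ge0.$$

**Proof.** The set $F$ is the intersection of its supporting half-spaces. If every normal functional were constant on $F$, then $F$ would be affine. Hence there are a normal $e'$ at some $p'$ and a point $q_0\in F$ with $\langle q_0-p',e'\rangle<0$. If all normals were multiples of $e'$, then $F$ would be flat. So there are a normal $e''$ and a vector $v\perp e'$ with $\langle v,e''\rangle>0$.

The ray $q_0+tv$ has a last point in $F$, at some $t_0\ge0$. Take $t$ slightly larger than $t_0$, and put $p=P_F(q_0+tv)$ and $e_0=q_0+tv-p$. By continuity, $\langle p-p',e'\rangle<0$, so $e'$ is not normal at $p$. The vector $e_0$ is normal at $p$, and therefore $t\langle e_0,v\rangle\ge\|e_0\|^2>0$. Thus $e_0$ and $e'$ are linearly independent.

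Take the last point of the segment from $e_0$ to $e'$ that is normal at $p$, and normalize it to get $e$. Write $e'=ae+bw$ with $b>0$ and a unit vector $w\perp e$. For small $\phi>0$, both coefficients in
$$e+\phi w=(1-\phi a/b)e+(\phi/b)e'$$
are positive. This gives the inequality with $M=\langle p'-p,e'\rangle/b$. By the choice of $e$, it also shows that $e+\phi w$ is not normal at $p$. The normal cone is convex, so $e+w$ is not normal at $p$ either. □

The next lemma is a Hilbert space form of the Brøndsted–Rockafellar argument [12].

**Lemma 4.** *Let $F$ be $\nu$-smooth, $\theta=\nu/(1+\nu)$ and $0<\delta<1$. Suppose that $z\in F$, $\|v\|=1$ and $\langle v,q-z\rangle\le\delta$ for all $q\in F$. If $\mathbf n$ is a unit normal at $p$ and $\|p-z\|\le\delta$, then $\|v-\mathbf n\|\le(2+2M)\delta^\theta$.*

**Proof.** Put $t=\delta^{(1-\nu)/(1+\nu)}$ and $p'=P_F(z+tv)$. Then $\|p'-z\|^2\le t\langle v,p'-z\rangle\le t\delta$. The vector $v+(z-p')/t$ is normal at $p'$ and lies within $\delta^\theta$ of $v$, so its normalization lies within $2\delta^\theta$ of $v$. Finally, $\|p-p'\|\le2\delta^{1/(1+\nu)}$, and $\nu$-smoothness applies. □

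## 3. Main Results

We study the following scheme.

---

**Algorithm 1** Halpern's iteration without powers

Choose $u,x_1\in\mathcal H$ and set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,$$
where $T\in\mathcal A(F)$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

---

**Lemma 5.** *Let $T\in\mathcal A(F)$.*

(i) *Every bounded sequence generated by Algorithm 1 satisfies $x_n-Tx_n\to0$. Its weak cluster points therefore lie in $F$.*

(ii) *If $W$ is a closed subspace with $F+W=F$, then $P_WT=P_W$, and $P_Wx_n\to P_Wu$ in Algorithm 1.*

**Proof.** (i) Since $x_{n+1}-Tx_n\to0$ and $T$ is Lipschitz, $x_{n+m}-T^mx_n\to0$ for each fixed $m$. Hence $\limsup_n\|x_n-Tx_n\|\le\sup_n\|T^{m+1}x_n-T^mx_n\|$. Let $m\to\infty$.

(ii) Fix $x\in\mathcal H$, $q\in F$ and $v\in W$. The orbit of $x$ is bounded. Definition 1(ii) at $q+tv$ gives $\limsup_n2t\langle x-T^nx,v\rangle\le C$, with $C$ independent of $t\in\mathbb R$. Thus $\langle T^nx,v\rangle\to\langle x,v\rangle$. Applying this also to $Tx$ yields $\langle Tx,v\rangle=\langle x,v\rangle$. Consequently, $P_W(x_{n+1}-u)=(1-\alpha_n)P_W(x_n-u)$. □

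Both negative results come from one construction.

**Lemma 6.** *Let $0\in F$, let $e,w$ be orthonormal, and let $0<\theta\le1$. Suppose that*

$$\langle q,e+\phi w\rangle\le M\phi^{1/\theta}\quad\text{for all }q\in F\text{ and all small }\phi\ge0.\tag{5}$$

*Let the weights in Algorithm 1 be nonincreasing, and let $\varepsilon>0$. There are an asymptotically nonexpansive, uniformly $(1+\varepsilon)$-Lipschitzian $T\in\mathcal A(F)$ and a point $x_1$ for which Algorithm 1 with $u=e+w$ converges strongly to $0$.*

*If $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\sigma<1+1/\theta$, one can also arrange that $\sup_{x\in\mathcal H}\|T^{n+1}x-T^nx\|=O(n^{-\sigma})$.*

The operator will be conjugate to a gradient flow that slows down abruptly at heights $h_j\to0$. The iterates slide along each of these levels toward the anchor. A small spiral on the level stops them until $\alpha_n$ is small enough for them to fall to the next level.

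**Proof.** Write $\ell(x)=\langle x,w\rangle$, $s(x)=\langle x,e\rangle$ and $E=\operatorname{span}\{w,e\}$.

**Step 1. Parameters.** Fix $\omega>0$ and put
$$h_j=\exp(-j^4),\quad\phi_j=h_j^{\theta+\omega},\quad r_j=h_j^{1+\theta+2\omega},\quad\rho_j=r_j\exp(-\pi j^3/4).$$
Since $\sum\alpha_n=\infty$, we can recursively choose $A_j>0$ so that, for large $j$,

$$A_j\le h_j^{1+\theta+3\omega},\quad A_{j+1}\le A_j/8,\quad\sum_{n\in I_j}\alpha_n\ge1,\tag{6}$$

where $I_j=\{n:2A_{j+1}\le\alpha_n\le A_j/4\}$. Put $a_j=A_j-A_{j+1}$ and $\Delta_j=(1+\phi_j^2)A_{j+1}$. Because $h_{j\pm1}=h_j^{1+o(1)}$, we have

$$\begin{gathered}\phi_jh_{j-1}+\phi_j^{1/\theta}=o(h_j),\qquad r_j=o(\phi_{j+1}h_j),\\ A_j=o(\rho_j\exp(-2j)),\qquad\phi_j+h_{j-1}=o(j^{-3}).\end{gathered}\tag{7}$$

The construction also involves an index $J$ and a number $K\ge100$. In Steps 2–5, the symbols $O$ and $o$ refer to large $j$ and are independent of $J$, $K$ and $n$. We take $J$ so large that the resulting inequalities hold for all indices used. The number $K$ is chosen afterwards, in Step 6.

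**Step 2. The flow.** Put $z_j=h_j(e-10w)$, $c_j=-10h_{j-1}-3r_{j-1}$ and
$$g_j(x)=s(x)-h_j+\phi_j\big(\max\{\ell(x),c_j\}+10h_j\big).$$
Then $g_j(z_j)=0$. By (5) and (7), $g_j<0$ on $F$, $g_j\ge s-2h_j$ everywhere, and $g_j=s-h_j+o(h_j)$ where $\ell\le0$. Define
$$\Phi(x)=(s(x)-h_{J-1})_++\sum_{j\ge J}a_j\max\Big\{0,\ g_j(x),\ \frac{h_jd_F(x)}{Kh_{j-1}}-2h_j\Big\}.$$
This function is convex and Lipschitz, vanishes on $F$, and satisfies

$$\Phi(x)\ge a_jh_j\quad\text{if }d_F(x)\ge3Kh_{j-1}.\tag{8}$$

Its zero set is therefore $F$. Let $U_t$ be its flow. By (4), the closed convex set $D=\{d_F\le K\}$ is invariant.

For $j\ge J$, consider the open subset
$$Z_j=\{x:\|x\|<Kh_{j-1}/5,\ \ell(x)<0,\ s(x)>h_j/2\}$$
of $D$. On $Z_j$, the third entry of the $i$th maximum can be omitted. It is negative if $i\le j$, and at most $h_j/5-2h_i<g_i$ if $i>j$. The velocity in $Z_j$ is therefore $-v$, where

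$$v=\chi e+\sum_{i\ge J}a_i\chi_i(e+\chi_i'\phi_iw)\in E.\tag{9}$$

The numbers $\chi,\chi_i,\chi_i'\in[0,1]$ correspond to $s-h_{J-1}$, $g_i$ and $\ell-c_i$, respectively. Each equals $1$ where its quantity is positive and $0$ where it is negative. In $Z_j$ we obtain:

- $0\le\ell(v)\le s(v)/100$ and $s(v)\ge A_{j+1}$;
- $s(v)\ge A_j$ where $g_j>0$, and $s(v)=A_{j+1}$ where $g_j<0$;
- $s(v)\le A_j$ and $\ell(v)\le\phi_js(v)$ where $s<h_{j-1}/2$.

Thus $g_j$ decreases at rate at least $A_j$ while positive, and at rate at most $\Delta_j$ while negative. If $\|\xi\|\le16h_{j-1}$, $\ell(\xi)<0$ and $g_j(\xi)\ge0$, the trajectory of $\xi$ stays in $Z_j$ up to time $1$, and

$$-\Delta_j\le g_j(U_1\xi)\le(g_j(\xi)-A_j)_+.\tag{10}$$

**Step 3. The operator.** The closed balls $B_j$ with centers $z_j$ and radii $2r_j$, $j\ge J$, are disjoint and miss $F$. Let $\operatorname{Rot}_\vartheta$ rotate $E$ through the angle $\vartheta$ from $w$ toward $e$ and fix $E^\perp$. Put $\vartheta_j(r)=j^{-3}(\log(r_j/r))_+$. Let $G_j$ be the spiral
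$$x\mapsto z_j+\operatorname{Rot}_{\vartheta_j(\|x-z_j\|)}(x-z_j),$$
which fixes $z_j$, followed by the stretch
$$x\mapsto x+j^{-1}\min\{1,(2-\|x-z_j\|/r_j)_+\}\,P_E(x-z_j).$$
Since $r|\vartheta_j'(r)|\le j^{-3}$, the spiral and its inverse are $(1+j^{-3})$-Lipschitz. The stretch differs from $I$ by a $(3/j)$-Lipschitz map. Hence $G_j$ is a bijection with $\operatorname{Lip}(G_j^{\pm1})\le1+O(1/j)$. It is the identity off $B_j$ and preserves $E^\perp$-components.

Let $G^{(i)}$ equal $G_j$ on $B_j$ for all $j\ge i$, and the identity elsewhere. This map and its inverse are $(1+O(1/i))$-Lipschitz. For finitely many balls, this follows by cutting segments at their boundaries; the general case is a pointwise limit. Set
$$G=G^{(J)},\qquad T=G^{-1}U_1P_DG,\qquad\text{so that}\quad T^m=G^{-1}U_mP_DG.$$
For large $J$, all powers are $(1+\varepsilon)$-Lipschitz. Lemma 2, (4) and (8) give

$$\sup_{x\in\mathcal H}\|T^{m+1}x-T^mx\|\le2K/m,\qquad\sup_{x\in\mathcal H}d_F(T^mx)\to0.\tag{11}$$

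So $Fix(T)=F$ and $T$ is UAR. If $x_n-Tx_n\to0$, then $x_n-T^mx_n\to0$ for each $m$, and (11) gives $d_F(x_n)\to0$. Since $F$ is weakly closed, $I-T$ is demiclosed at zero.

**Step 4. Asymptotic nonexpansiveness.** Start the flow in the cylinder
$$C_j=\{x:\|P_E(x-z_j)\|\le2r_j,\ \|P_{E^\perp}x\|\le2r_j\}\supset B_j.$$
Within time $3r_j/A_j$, it reaches $\{g_j\le0\}$. Meanwhile, $s$ falls by at most $3r_j$ and $\ell$ by at most $3\phi_jr_j$. At that moment, $0<\ell-c_{j+1}\le5r_j$.

After that, as long as $s>h_j/4$, formula (9) shows that $s$ decreases at speed $A_{j+1}$. The coordinate $\ell$ decreases at speed $a_{j+1}\phi_{j+1}$ until it reaches $c_{j+1}$, where it stays. By (7), this takes time $o(h_j/A_{j+1})$. Thus at time $\tau_j=h_j/(2A_{j+1})$, every trajectory from $C_j$ has $\ell=c_{j+1}$ and $s=h_j/2+O(r_j)$, with its $E^\perp$-component unchanged.

Let $x,y\in C_j$ with $x-y\in E$. After possibly exchanging them, we have $U_{\tau_j}y=U_{\tau_j+t}x$ for some $0\le t\le\|x-y\|/A_{j+1}$. For $m\ge\tau_j$, Lemma 2 gives $\|U_mx-U_my\|\le K\|x-y\|/(mA_{j+1})$. Changing the $E$- and $E^\perp$-components separately, we obtain
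$$\|U_mGx-U_mGy\|\le\Big(1+\frac{2K}{mA_{j+1}}\Big)\|x-y\|,\quad\forall x,y\in B_j,\ m\ge\tau_j.$$

Fix $i>J$. Outside $B_J,\dots,B_{i-1}$, we have $G=G^{(i)}$. Cutting segments therefore gives $\limsup_m\operatorname{Lip}(U_mP_DG)\le1+O(1/i)$. Also, $\Phi\ge a_{j+1}h_j/2$ on $B_j$. By (4), the range of $U_mP_D$ misses $B_J,\dots,B_{i-1}$ for large $m$, and there $G^{-1}=(G^{(i)})^{-1}$.

Letting $i\to\infty$ proves $\limsup\operatorname{Lip}(T^m)\le1$. In particular, $T\in\mathcal A(F)$.

**Step 5. From one level to the next.** Put $y_n=GTx_n$ and $\xi_n=Gx_{n+1}$, and define $V_n$ by
$$\xi_n=y_n+\alpha_nV_n.$$
Then $y_{n+1}=U_1P_D\xi_n$. The vector $V_n$ is the mean derivative of $G$ in the direction $u-Tx_n$ along the segment $[Tx_n,x_{n+1}]$. Set
$$\mu_j=\sqrt2\Big(1+\frac1{j-1/2}\Big),\qquad n_j=\min\{n:\mu_j\alpha_n\le A_j\}.$$
The set $I_j$ is an interval of integers in $[n_j,n_{j+1})$, and

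$$A_{j+1}/\mu_{j+1}<\alpha_n\le A_j/\mu_j\quad\text{for }n_j\le n<n_{j+1}.\tag{12}$$

Suppose that $y=y_{n_j}$ satisfies

$$y\in E,\quad-11h_{j-1}\le\ell(y)\le-9h_{j-1},\quad s(y)\le1.1h_{j-1},\quad g_j(y)\ge-\Delta_j.\tag{13}$$

We show that $\|y_n\|\le15h_{j-1}$ for $n_j\le n\le n_{j+1}$, and that (13) holds with $j+1$ in place of $j$. All points below lie in $E$, and $\|V_n\|\le2$.

*(Descent.)* We claim that, as long as $g_j(y_n)>0$, the point $y_n$ stays in
$$Q=\{y\in E:s\le1.2h_{j-1},\ \ell+5s\le-3h_{j-1},\ \ell-s\ge-13h_{j-1}\}.$$
Initially this follows from (13). If $j>J$ and $\|y_n-z_{j-1}\|\le3r_{j-1}$, the nearby flow has speed at most $2A_{j-1}$. Then $\|y_{n+1}-z_{j-1}\|\le4r_{j-1}$, so $y_{n+1}\in Q$ and $g_j(y_{n+1})>0$.

Otherwise, $[Tx_n,x_{n+1}]$ misses all the balls. Hence $V_n=u-y_n$, both of its coordinates lie in $[0.99,1.01]$, and $g_j(\xi_n)>0$. If $g_j(y_{n+1})>0$, the flow lowers $s$ by some $f\ge A_j\ge\sqrt2\alpha_n$, and lowers $\ell$ by an amount in $[0,f/100]$. So $s$ and $\ell+5s$ decrease over the step, while $\ell-s$ increases. This proves the claim.

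In either case, a step with $n\in I_j$ and $g_j(y_{n+1})>0$ lowers $s$ by at least $A_j-2\alpha_n\ge2\alpha_n$. The descent therefore uses only $O(h_{j-1})$ of the sum $\sum_{I_j}\alpha_n\ge1$. By (10), it ends in the strip
$$\Sigma=\{y\in E:-\Delta_j\le g_j(y)\le0\},$$
at a point with $-14h_{j-1}\le\ell\le-2h_{j-1}$. If $g_j(y_{n_j})\le0$, we are at such a point from the start.

*(Sliding and stopping.)* Put $b_n=-10h_j-\ell(y_n)$. Suppose that $y_n\in\Sigma$ and $\rho_j\exp(-2j)\le b_n\le14h_{j-1}$. Then $|s(y_n)-h_j|\le\Delta_j+\phi_jb_n$. By (7), the segment $[Tx_n,x_{n+1}]$ meets no ball other than $B_j$, and its points are at distance $(1+o(1))b_n$ from $z_j$.

If $b_n\ge r_j/2$, differentiating $G_j$ gives $V_n=u+O(1/j)$. If $b_n\le r_j/2$, it gives
$$V_n=\sqrt2\,(1+1/j)(w\sin\psi+e\cos\psi)+O(j^{-3}),$$
where
$$\psi=\pi/4-\vartheta_j(b_n)=j^{-3}\log(b_n/\rho_j)\in[-2j^{-2},\pi/4].$$
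Consequently:

(a) $0.9\le s(V_n)\le\sqrt2(1+1/j)+O(j^{-3})$;

(b) $s(V_n)=\sqrt2(1+1/j)+O(j^{-3})$ if $b_n\le\rho_j\exp(2j)$;

(c) $\ell(V_n)\ge j^{-2}$ if $b_n\ge\rho_j\exp(j)$, and $\ell(V_n)\le-j^{-2}$ if $b_n\le\rho_j\exp(-j)$.

Now $g_j(\xi_n)-g_j(y_n)=\alpha_n(s(V_n)+O(\phi_j))$. The number $\sqrt2(1+1/j)$ lies between $\mu_{j+1}$ and $\mu_j$, at distance at least $1/(2j^2)$ from both. By (a) and (12), the increment of $g_j$ is at most $A_j$. It is at least $\Delta_j$ in each of two situations:

- when $n\le\max I_j$, by (a) and $\alpha_n\ge2A_{j+1}$;
- when $b_n\le\rho_j\exp(2j)$, by (b) and (12).

In both situations $0\le g_j(\xi_n)\le A_j$, so (10) gives $y_{n+1}\in\Sigma$. The flow lowers $s$ by at most $g_j(\xi_n)+\Delta_j\le4\alpha_n$. Hence
$$b_{n+1}=b_n-\alpha_n(\ell(V_n)+O(\phi_j)),\qquad|b_{n+1}-b_n|=o(\rho_j\exp(-2j)).$$

By (c), $b_n$ decreases by at least $\alpha_n/(2j^2)$ per step until it enters $[\rho_j\exp(-2j),\rho_j\exp(2j)]$. This uses only $O(j^2h_{j-1})=o(1)$ of $\sum_{I_j}\alpha_n$, so it happens before $I_j$ ends. By (c) and the bound on the step length, $b_n$ then stays in that interval up to time $n_{j+1}$. Thus $\|y_{n_{j+1}}-z_j\|=o(h_j)$, which gives (13) for $j+1$.

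**Step 6. The initial point.** Define $\ell_1,\dots,\ell_{n_J}$ backwards by $\ell_{n_J}=-11h_{J-1}$ and $\ell_{n+1}=\alpha_n+(1-\alpha_n)\ell_n$. All these numbers are at most $-11h_{J-1}<c_J$. Take $x_1=\ell_1w+h_{J-1}e$, and choose $K\ge100$ with $Kh_{J-1}/5>|\ell_1|+2$.

In the part of $Z_J$ where $\ell\le-11h_{J-1}$, we have $G=I$ and the flow is vertical. Its speed is at least $1$ above height $h_{J-1}$. By induction, for $n\le n_J$,
$$y_n\in E,\quad\ell(y_n)=\ell_n,\quad s(y_n)\le h_{J-1},\quad g_J(y_n)\ge-\Delta_J.$$
Indeed, for $n<n_J$ we have $\alpha_n>A_J/2$, so the anchor raises $s$ by $\alpha_n(1-s(y_n))\in[\Delta_J,1]$. The flow then restores the last two bounds.

Hence (13) holds for $J$. Step 5 gives $y_n\to0$, and therefore $x_n\to0$.

**Step 7. The rate.** If $\alpha_n=(n+1)^{-a}$, the choice $A_j=h_j^{1+\theta+3\omega}$ satisfies (6), because $A_j/A_{j+1}\to\infty$. Put $\beta=\theta+4\omega$. Applying (8) with $3Kh_{j-1}\le d_F(x)<3Kh_{j-2}$ for small $d_F(x)$, and with a fixed $j$ otherwise, gives $\Phi\ge c\,d_F^{2+\beta}$ on $D$ for some $c>0$.

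By (4), $d_F(U_tx)=O(t^{-1/\beta})$ uniformly on $D$. Lemma 2 then yields
$$\|U_{m+1}x-U_mx\|\le2d_F(U_{m/2}x)/m=O(m^{-1-1/\beta}).$$
The same rate holds for $T$. It remains to choose $\omega$ with $1+1/\beta\ge\sigma$. □

We can now characterize the fixed point sets.

**Theorem 1.** *Let $F\subset\mathcal H$ be nonempty, closed and convex, and let the weights be as in Algorithm 1.*

(i) *If $F$ is flat and $T\in\mathcal A(F)$, every bounded sequence generated by Algorithm 1 converges weakly to $P_Fu$. The convergence is strong, except possibly when $F$ is an affine subspace of infinite codimension.*

(ii) *Suppose that $F$ is not flat, the weights are nonincreasing, and $\varepsilon>0$. There are an asymptotically nonexpansive, uniformly $(1+\varepsilon)$-Lipschitzian $T\in\mathcal A(F)$ and points $u,x_1$ for which Algorithm 1 converges strongly to a point of $F$ different from $P_Fu$.*

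**Proof.** For (ii), translate the point $p$ of Lemma 3 to the origin and apply Lemma 6 with $\theta=1$. For (i), there are two cases.

(Case I) Let $F=q+W$ be affine. By Lemma 5, every weak cluster point $z$ satisfies $z\in F$ and $P_Wz=P_Wu$. Hence $z=P_Fu$. Since $P_Wx_n$ converges strongly, so does $x_n$ when $W^\perp$ is finite-dimensional.

(Case II) Let $F=\{x:s(x)\in\Lambda\}$, where $s(x)=\langle x,e\rangle$. By Lemma 5 with $W=e^\perp$, it suffices to show that $s_n=s(x_n)$ tends to $s^*=P_\Lambda s(u)$.

The operator $T$ preserves each line parallel to $e$. On the part of such a line where $s>\sup\Lambda$, the continuous function $s(Tx)-s(x)$ does not vanish. If it were positive, a bounded orbit would increase to a fixed point outside $F$. Thus $s(Tx)\le s(x)$ whenever $s(x)\ge s^*$.

If $s^*=\sup\Lambda$, Lemma 5(i) gives $\limsup s_n\le s^*$. Otherwise $s(u)\le s^*$, and for every $\delta>0$,
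$$s_n\ge s^*+\delta\quad\Longrightarrow\quad s_{n+1}\le s_n-\delta\alpha_n.$$
Since $\sum\alpha_n=\infty$ and $s_{n+1}-s_n\to0$, we again get $\limsup s_n\le s^*$. The lower limit is treated symmetrically. □

For smooth sets, sufficiently fast regularity forces $T$ to move points almost along the normal.

**Lemma 7.** *Let $F$ be $\nu$-smooth, and let $T\in\mathcal A(F)$ satisfy*

$$\sup_{x\in B}\|T^{n+1}x-T^nx\|=o(n^{-2-1/\nu})\quad\text{for every bounded set }B.\tag{14}$$

*Then $Rx=\lim T^nx$ defines an $L$-Lipschitz retraction onto $F$. Put $r(x)=\|x-Tx\|$ and $\zeta(x)=\|x-Rx\|$. For $x\notin F$, put $\mathbf n(x)=(x-P_Fx)/d_F(x)$. Uniformly on bounded sets, $r(x)\to0$ if and only if $d_F(x)\to0$, and in this limit*

$$x-Tx=r(x)\mathbf n(x)+o(r(x)),\qquad\zeta(Tx)\le\zeta(x)-r(x)/2.\tag{15}$$

**Proof.** Put $\sigma=2+1/\nu$ and $\theta=\nu/(1+\nu)$, so that $\sigma/(\sigma-1)=1+\theta$. The rate (14) is summable. Hence $R$ exists, is an $L$-Lipschitz retraction onto $F$, and satisfies $RT=R$. We have
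$$d_F\le\zeta\le(1+L)d_F,\qquad r\le(1+L)d_F,\qquad\zeta(x)\le Lm\,r(x)+o(m^{1-\sigma}).$$
Take $m=\lceil\delta r(x)^{-1/\sigma}\rceil$ with $\delta>0$ arbitrarily small. This gives $\zeta=o(r^{1-1/\sigma})$, which proves the stated equivalence and shows that $\zeta^{1+\theta}=o(r)$.

Passing to the limit in Definition 1(ii), we get
$$\langle y-Ry,q-Ry\rangle\le\tfrac{1+\kappa}{2}\zeta(y)^2\le\zeta(y)^2,\quad\forall y\in\mathcal H,\ q\in F.$$
Also, $\zeta(Tx)\le L\zeta(x)$ and $\|P_Fx-Rx\|\le\zeta(x)$. Apply Lemma 4 with $z=Rx$, $p=P_Fx$ and $\delta=L\zeta(x)$. For both $y=x$ and $y=Tx$, it gives
$$y-Rx=\zeta(y)\mathbf n(x)+O(\zeta(x)^{1+\theta}),$$
the case $\zeta(y)=0$ being trivial. Subtracting, we obtain
$$x-Tx=\lambda(x)\mathbf n(x)+o(r(x)),\qquad\text{where }\lambda(x)=\zeta(x)-\zeta(Tx).$$
In particular, $|\lambda|=(1+o(1))r\ne0$ at points outside $F$ and sufficiently near it.

Suppose that $\lambda(x)<0$. Then $\langle Tx-x,\mathbf n(x)\rangle>0$, so the segment $[x,Tx]$ misses $F$. By continuity, $\lambda(Tx)<0$. The orbit and its connecting segments stay within $L\zeta(x)$ of $Rx$. For sufficiently small $\zeta(x)$, the argument can therefore be repeated indefinitely. Then $\zeta(T^nx)$ increases, contradicting $T^nx\to Rx$. Thus $\lambda=(1+o(1))r$, which proves (15). □

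**Theorem 2.** *Let $0<\nu\le1$.*

(i) *If $F$ is $\nu$-smooth and $T\in\mathcal A(F)$ satisfies (14), every bounded sequence generated by Algorithm 1 converges strongly to $P_Fu$.*

(ii) *There is a $\nu$-smooth set $F\subset\mathbb R^2$ with the following property. For every $\sigma<2+1/\nu$, $\varepsilon>0$ and $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, the conclusion of Theorem 1(ii) holds with an operator satisfying $\sup_x\|T^{n+1}x-T^nx\|=O(n^{-\sigma})$.*

**Proof.** (i) Put $q=P_Fu$. Lemmas 5 and 7 give $d_F(x_n)\to0$, so $\limsup\langle u-q,x_n-q\rangle\le0$. For $x\notin F$ we have $\langle\mathbf n(x),x-q\rangle\ge0$. Hence (15) yields
$$\|Tx-q\|^2\le\|x-q\|^2+o(r(x)).$$
Fix $\delta>0$ and let $\Psi(x)=\|x-q\|^2+\delta\zeta(x)$. By the second part of (15), $\Psi(Tx_n)\le\Psi(x_n)$ for large $n$. This is also true when $x_n\in F$. Since $\zeta$ is Lipschitz and the sequence is bounded, (3) gives
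$$\Psi(x_{n+1})\le(1-\alpha_n)\Psi(x_n)+\alpha_n\big(2\langle u-q,x_{n+1}-q\rangle+C\delta\big),$$
with $C$ independent of $\delta$. Lemma 1 gives $\limsup\|x_n-q\|^2\le C\delta$. Let $\delta\to0$.

(ii) Take $F=\{(\ell,s):s\le-|\ell|^{1+\nu}\}$. Its unit normal is a Lipschitz function of $\operatorname{sgn}(\ell)|\ell|^\nu$, so $F$ is $\nu$-smooth. On $F$ we have $s+\phi\ell\le\phi^{1+1/\nu}$, which is (5) with $\theta=\nu/(1+\nu)$. Finally, $(1,1)$ is not normal at the origin, and $1+1/\theta=2+1/\nu$. Apply Lemma 6. □

## 4. Applications

We first specialize the results to a ball and then return to the implicit rule (2).

**Example 1.** Let $F$ be the closed unit ball, with $\dim\mathcal H\ge2$. It is $1$-smooth. For $T\in\mathcal A(F)$, the regularity rate $o(n^{-3})$ therefore makes every bounded sequence of Algorithm 1 converge strongly to $P_Fu$.

For orthonormal $e,w$ and $q\in F$, we have $\langle q-e,e+\phi w\rangle\le\sqrt{1+\phi^2}-1\le\phi^2$. Take $\alpha_n=1/(n+1)$ and $u=2e+w$. For every $\sigma<3$, Lemma 6 gives an asymptotically nonexpansive $T\in\mathcal A(F)$ with regularity rate $O(n^{-\sigma})$ and a sequence converging to $e$. The nearest fixed point, however, is $(2e+w)/\sqrt5$. Thus the critical exponent for a ball is $3$.

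**Remark 2.** *Restoring powers repairs the examples of Lemma 6. Choose $m_n\to\infty$ with $(1-\alpha_n)\operatorname{Lip}(T^{m_n})^2\le1$, and use $T^{m_n}$ in (1). Then (11) gives $d_F(x_n)\to0$, and (3) with Lemma 1 gives $x_n\to P_Fu$ for every $u$ and $x_1$.*

At a nonsmooth point, even finite termination of the powers may be insufficient, with or without relaxation and implicit steps.

**Example 2.** Let $F=[0,\infty)\times\{0\}\subset\mathbb R^2$, $u=(1,1)$ and
$$T(\ell,s)=\begin{cases}(\ell,0),&\ell\ge0,\\(4\max\{\ell,-|s|\},0),&\ell\le0.\end{cases}$$
This operator is Lipschitz and $T^n=P_F$ for $n\ge2$, so $T\in\mathcal A(F)$. Consider the anchored form of (2) without the contraction and powers:

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_ny_n+(1-\delta_n)Ty_n],\quad y_n=\eta_nx_n+(1-\eta_n)x_{n+1}.\tag{16}$$

Here all parameters lie in $[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$, and $\alpha_n$ is as in Algorithm 1. Assume that $\tau_n=\alpha_n/(\alpha_n+\gamma_n(1-\delta_n))$ decreases to zero and $\tau_1\le1/2$. We show that (16) has a solution sequence from $x_1=(-1,1)$ converging to $(0,0)\ne P_Fu=(1,0)$.

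On the cone $C=\{(\ell,s):s\ge0,\ \ell+s\le0\}$, the operator $T$ equals the linear map $N(\ell,s)=(-4s,0)$. With $N$ in place of $T$, (16) is a uniquely solvable triangular system:
$$x_{n+1}=(1-t_n)x_n+t_n[\tau_nu+(1-\tau_n)Ny_n],\quad t_n=\frac{\alpha_n+\gamma_n(1-\delta_n)}{1-\gamma_n\delta_n(1-\eta_n)}\in[\alpha_n,1].$$
By induction, $s(x_n)$, $s(x_{n+1})$ and $s(y_n)$ are at least $\tau_n$. The bracket then lies in $C$, because $2\tau_n-4(1-\tau_n)s(y_n)\le0$. So all $x_n$ and $y_n$ lie in $C$, and the sequence solves (16). Lemma 1, applied to $s(x_n)$ and then to $-\ell(x_n)$, gives $x_n\to0$.

## 5. Conclusions

Question 1 has a geometric answer. For the operator class of [5] and nonincreasing weights, bounded Halpern sequences without powers always converge weakly to the nearest fixed point exactly when the fixed point set is flat. For the class of $\nu$-smooth sets, the critical regularity exponent is $2+1/\nu$.

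Two groups of questions are not settled here:

(i) In Theorem 2, can $o(n^{-2-1/\nu})$ be replaced by $O(n^{-2-1/\nu})$? In Theorem 1, is convergence strong for affine subspaces of infinite codimension?

(ii) Which sets replace the flat ones for the relaxed implicit scheme (16) and its multistep versions?

## References

1. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
2. Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **1992**, *58*, 486–491.
3. Saejung, S. Halpern's iteration in Banach spaces. *Nonlinear Anal.* **2010**, *73*, 3431–3439.
4. Chidume, C.E.; Li, J.; Udomene, A. Convergence of paths and approximation of fixed points of asymptotically nonexpansive mappings. *Proc. Am. Math. Soc.* **2005**, *133*, 473–480.
5. Xu, H.-Y.; Lan, H.-Y. Novel multistep implicit iterative methods for solving common solution problems with asymptotically demicontractive operators and applications. *Mathematics* **2023**, *11*, 3871.
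6. Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. *arXiv* **2025**, arXiv:2506.17698.
7. Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. *arXiv* **2026**, arXiv:2601.15996.
8. He, S.; Xu, H.-K.; Dong, Q.-L.; Mei, N. Convergence analysis of the Halpern iteration with adaptive anchoring parameters. *arXiv* **2025**, arXiv:2505.10807.
9. John, F. Rotation and strain. *Commun. Pure Appl. Math.* **1961**, *14*, 391–413.
10. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
11. Brezis, H. *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*; North-Holland: Amsterdam, The Netherlands, 1973.
12. Brøndsted, A.; Rockafellar, R.T. On the subdifferentiability of convex functions. *Proc. Am. Math. Soc.* **1965**, *16*, 605–611.
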